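# When Is Convergence to Nash Equilibrium Robust? A Dichotomy for Full-Support Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandroni (98) characterized convergence of Bayesian learning to Nash equilibrium by a condition strictly weaker than absolute continuity. We ask whether convergence without absolute continuity survives perturbations of beliefs that are small in total variation, when players best respond to the perturbed beliefs. The setting is a discounted repeated game with finitely many players and actions, perfect monitoring and full-support beliefs. We show that if all optimal play converges under all perturbations smaller than $\varepsilon$, then beliefs contain a grain of truth of size $\varepsilon$.

When every player's optimal actions depend on his beliefs, we obtain a dichotomy. Either all nearby beliefs confine play to finitely many paths, each ending in strict equilibrium play, or arbitrarily small perturbations can steer the players to any of a dense set of continuation beliefs. In these games, for any discount factors, absolute continuity and convergence hold on an open dense set of beliefs if there is a strict pure equilibrium path. Otherwise both fail on a residual set.

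Key words: Repeated Games, Bayesian Learning, Absolute Continuity, Robustness.

## 1. Introduction

In the theory of Kalai and Lehrer (93), Bayesian players approach equilibrium because the true distribution of play is absolutely continuous with respect to their beliefs. Sandroni (98) showed that less is needed. If only short-run predictions must become accurate, then, under a lower bound on mixing probabilities, the exact condition is *almost* absolute continuity. His Proposition 4.3 also shows that learning under absolute continuity is robust to perturbations of beliefs in the strong topology, with behavior held fixed.

Consider a player who has a uniform prior over the bias of a coin that always lands heads. He learns to predict it, and absolute continuity fails. But the probability he gave to the first $N$ tosses is only $1/(N+1)$. Any rival theory that predicted those tosses will dominate his posterior once $N$ is large, however small its prior weight. In a game he will then act on that theory. His actions may surprise the others, and their reactions may confirm it.

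This suggests three questions. Does almost absolute continuity account for any *robust* convergence that absolute continuity does not? When convergence is not robust, where can a small perturbation take the players? Which case is typical?

We study these questions for beliefs that give positive probability to every action after every history. Perturbations are small in total variation, and strategies are exact best responses to the perturbed beliefs. The first answer is negative in every game. If all optimal play converges under all perturbations smaller than $\varepsilon$, then each player's belief about play is at least $\varepsilon$ times the true distribution.

The main results assume that every player is *responsive*, meaning that his set of optimal actions is not the same under all beliefs. Every belief profile is then of one of two kinds.

1. It is *anchored*. Under all nearby beliefs, play stays in one finite set of paths, and every player gives each of these paths positive probability. After finitely many periods, play is exactly that of a strict equilibrium.

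2. It can be steered. Choose any continuation beliefs under which each player expects more than his minmax payoff. Some arbitrarily small perturbation leads the players, with probability one, to hold exactly those beliefs.

Every case of convergence without absolute continuity is of the second kind. It can be redirected to any strict equilibrium path, and it can be turned into play that never converges. Moreover, it is enough that absolute continuity fail for one player. The others may be almost certain of the true path.

The dichotomy implies a zero-one law for games with responsive players. If the repeated game has a strict pure equilibrium path, the anchored profiles are open and dense. Otherwise convergence fails on a residual set. In both cases, the beliefs at which play converges without absolute continuity form a meager set. Related work is discussed in the concluding section.

## 2. The Model

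### 2.1. The Stage Game

1. There are $n\ge2$ players. Player $i$ has a finite set $\Sigma_i$ of at least two actions, and $\Sigma=\prod_i\Sigma_i$.

2. Payoffs are $u_i:\Sigma\to[0,1]$. Let $M_i=\max u_i$ and $m_i=\min_y\max_b u_i(b,y)$, where $y$ ranges over $\prod_{j\ne i}\Delta(\Sigma_j)$.

### 2.2. The Infinitely Repeated Game

1. Actions are publicly observed. For a path $\pi=(a^1,a^2,\dots)$, let $\pi(t)$ be its first $t$ elements and $\pi^{>t}$ the rest. Player $i$ has discount factor $\lambda_i\in(0,1)$ and payoff
$$U_i(\pi)=(1-\lambda_i)\sum_{t\ge1}\lambda_i^{t-1}u_i(a^t).$$

2. A profile $f$ of behavior strategies induces a measure $\mu_f$ on paths. Its continuation after a finite history $h$ is $f_h$. The set of paths beginning with $h$ is $C(h)$.

3. A *belief* of player $i$ is a profile $\beta^i=(\beta^i_j)_{j\ne i}$ of behavior strategies of his opponents. **All beliefs have full support:** each $\beta^i_j(h)$ is completely mixed. We call $\beta^i(h)$ his *forecast* at $h$. The set of belief profiles $\beta=(\beta^1,\dots,\beta^n)$ is $\mathcal B$.

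4. The probability that $i$ assigns to $h=(a^1,\dots,a^t)$, if he plays his own part of it, is
$$r_i(h;\beta)=\prod_{s\le t}\prod_{j\ne i}\beta^i_j(a^1,\dots,a^{s-1})(a^s_j).$$
For a path, $r_i(\pi;\beta)=\lim_t r_i(\pi(t);\beta)$.

5. Let $Q_i(\beta^i,b)$ be the highest expected payoff against $\beta^i$ among strategies that begin with action $b$. The *value* of the belief is $V_i(\beta^i)=\max_bQ_i(\beta^i,b)$. Myopic best replies give $V_i\ge m_i$. An action is *optimal at $h$* if it maximizes $Q_i(\beta^i_h,\cdot)$. Its *margin* is the amount by which it beats the best other action.

6. A history or path is *$i$-optimal* if each action of $i$ in it is optimal given what precedes it. It is *optimal* if this holds for every $i$. A strategy profile $f$ is *optimal* if each $f_i$ is a best response to $\beta^i$.

By dynamic programming and full support, the play of an optimal profile is concentrated on optimal paths. Conversely, every optimal history begins the play of some pure optimal profile.

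## 3. The Motivating Example

Take the coordination game of Sandroni (98), before rescaling payoffs:

| | left | right |
|---|---|---|
| **top** | 2, 2 | 0, 0 |
| **bottom** | 0, 0 | 1, 1 |

Each player believes that his opponent randomizes independently over time with a fixed probability, over which he has a uniform prior. Neither expects to influence the other, so myopic play is optimal. Player I chooses top when he gives left probability above $1/3$, and player II behaves symmetrically. The outcome is (top, left) forever. Forecasts become accurate, although both players give this path probability zero.

Now let each player put prior weight $\varepsilon$ on one more hypothesis: the opponent will play his first action for $N$ periods and his second action from then on. Choose $N$ with $\varepsilon(N+1)>2$.

For $N$ periods play is unchanged. By then the posterior odds of the new hypothesis are
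$$\frac{\varepsilon}{(1-\varepsilon)/(N+1)}>2.$$
So both players switch. Each sees the new hypothesis confirmed, and they play (bottom, right) forever.

The perturbation changed the probability of each event by at most $\varepsilon$. It moved the players to the other equilibrium, and it created absolute continuity. The new outcome is also stable. The path now has probability at least $\varepsilon$ and the margins along it are bounded away from zero, so a sufficiently small further perturbation leaves it unchanged.

The example has three special features. The players do not expect to influence each other, both lack a grain of truth, and the incentives along the original path are uniformly strict. The dichotomy below needs none of them.

## 4. Main Concepts and Results

Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. Let $\|\mu-\nu\|_k$ be the same supremum over events determined by the first $k$ periods, and let $d(\mu,\nu)=\sum_{k\ge1}2^{-k}\|\mu-\nu\|_k$.

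**Definition 4.1** An optimal profile $f$ *converges* if the following holds for $\mu_f$-almost every $\pi$ and every $\varepsilon>0$. For each large $t$, the plays of $f_{\pi(t)}$ and of all the profiles $(f_i,\beta^i)_{\pi(t)}$ are within $d$-distance $\varepsilon$ of the play of one Nash equilibrium. The profile $f$ is *absolutely continuous* if $\mu_f\ll\mu_{f_i,\beta^i}$ for every $i$.

This is Sandroni's notion of convergence. It implies that forecast errors vanish almost surely. His almost absolute continuity is implied by absolute continuity and implies convergence. We need no other property of it.

**Definition 4.2** The *strong distance* between beliefs is
$$D_i(\beta^i,\gamma^i)=\sup_{l_i}\|\mu_{l_i,\beta^i}-\mu_{l_i,\gamma^i}\|,\qquad D(\beta,\gamma)=\max_iD_i(\beta^i,\gamma^i),$$
where $l_i$ ranges over the strategies of player $i$.

An *$\varepsilon$-contamination* of $\beta^i$, for $0<\varepsilon<1$, replaces each $\beta^i_j$ by the behavior strategy equivalent to an initial lottery. The lottery selects $\beta^i_j$ with probability $1-\varepsilon$ and some strategy $\rho_j$ with probability $\varepsilon$.

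All topological statements refer to $D$. The supremum over $l_i$ ensures that a small perturbation also has little effect on what a player expects, ex ante, if he changes his strategy. An $\varepsilon$-contamination moves a belief by at most $(n-1)\varepsilon$.

We begin with two elementary results that hold in every game. The first keeps behavior fixed and is a converse to Sandroni's Proposition 4.3.

**Proposition 4.1** Let $f$ be any strategy profile. Then $\mu_f\ll\mu_{f_i,\beta^i}$ if and only if the forecast errors of every contamination of $\beta^i$ vanish $\mu_f$-almost surely. If absolute continuity fails, then for every $\varepsilon$ some $\varepsilon$-contamination has, with positive probability, infinitely many forecast errors above $1/3$.

Proof - See Appendix.

From now on, players best respond to the perturbed beliefs.

**Proposition 4.2** Fix $\beta$, a player $i$ and $\varepsilon>0$. Suppose that every optimal profile for $(\gamma^i,\beta^{-i})$ converges whenever $D_i(\beta^i,\gamma^i)<\varepsilon$. Then every optimal profile $f$ for $\beta$ satisfies
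$$\mu_{f_i,\beta^i}\ge\varepsilon\,\mu_f.$$

Proof - See Appendix.

The constant is sharp. Sufficiently impatient players in a prisoner's dilemma defect under all beliefs. If each gives this path probability $\varepsilon$, convergence survives all perturbations smaller than $\varepsilon$.

**Definition 4.3** Player $i$ is *responsive* if the set of maximizers of $Q_i(\beta^i,\cdot)$ is not the same for all beliefs $\beta^i$.

The remaining propositions assume

**A)** Every player is responsive.

Player $i$ is responsive if $m_i<M_i$ and, for each action $a_i$, there are $b\ne a_i$ and $a_{-i}$ with
$$(1-\lambda_i)\,[u_i(a_i,a_{-i})-u_i(b,a_{-i})]<\lambda_i(M_i-m_i).$$
Indeed, $a_i$ is then not optimal for a player who is nearly sure of $a_{-i}$ and expects about $m_i$ after $a_i$ and about $M_i$ after $b$. So, given $m_i<M_i$, it suffices that he have no strictly dominant action, or that he be patient enough.

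**Definition 4.4** A path $\xi=(a^1,a^2,\dots)$ is a *strict equilibrium path* if there is $\eta>0$ such that, for all $t\ge0$, all $i$ and all $b\ne a_i^{t+1}$,
$$U_i(\xi^{>t})\ge(1-\lambda_i)u_i(b,a^{t+1}_{-i})+\lambda_im_i+\eta.$$

Such a path is the play of the Nash equilibrium in which the first deviator is minmaxed forever.

**Definition 4.5** A profile $\beta$ is *anchored* if there is a finite set $F$ of paths such that:

1. $r_i(\pi;\beta)>0$ for every $\pi\in F$ and every $i$;
2. $F$ contains all optimal paths of all profiles in some neighborhood of $\beta$.

The *basin* of a strict equilibrium path $\xi$ is the set of anchored profiles that have exactly one optimal path, with some tail of that path equal to $\xi$.

**Proposition 4.3** Assume A). The anchored profiles form an open set, and every basin is open. If $\beta$ is anchored, each of its optimal paths has a tail that is a strict equilibrium path. Every optimal profile for $\beta$ is absolutely continuous and converges, even with $\|\cdot\|$ in place of $d$.

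Proof - See Appendix.

We now turn to the profiles that are not anchored.

**Definition 4.6** A profile $\gamma$ *leads to* a profile $\tau$ through the history $h$ if every optimal path of $\gamma$ begins with $h$ and $\gamma_h=\tau$. A *target* is a profile $\tau$ with $V_i(\tau^i)>m_i$ for every $i$.

The next proposition is the main result.

**Proposition 4.4** Assume A). Targets are dense in $\mathcal B$. If $\beta$ is not anchored, then for every target $\tau$ and every $\varepsilon>0$, some profile within distance $\varepsilon$ of $\beta$ leads to $\tau$. The history through which it does so can be taken arbitrarily long.

Proof - See Appendix.

It is cheap to rewrite a belief after a history that the player considers very unlikely. But the rewriting may change his earlier choices, so that the history is never reached. Also, the other players may not consider that history unlikely.

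The first difficulty is met by a phase of optimism, which only strengthens the player's earlier incentives and can be followed by any target. For the second, we let one player depart from a routine at a date that we choose. The others cannot give appreciable probability to every date, so some date surprises all of them.

**Definition 4.7** A profile $\gamma$ is *erratic* if it has exactly one optimal path $\pi$, and:

1. every finite history that is optimal for some belief profile occurs infinitely often as a block of $\pi$;
2. $\liminf_t r_i(\pi(t+1);\gamma)/r_i(\pi(t);\gamma)=0$ for every $i$.

At an erratic profile, no optimal profile converges or is absolutely continuous. In the game of Section 3, an erratic path contains arbitrarily long runs of miscoordination.

**Proposition 4.5** Assume A). The following are equivalent.

1. Every profile near $\beta$ has at least one optimal profile that converges.
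2. At every profile near $\beta$, every optimal profile is absolutely continuous.
3. $\beta$ is anchored.

If these conditions fail, then $\beta$ is a limit of erratic profiles, and it lies on the boundary of the basin of every strict equilibrium path.

Proof - See Appendix.

So, under A), absolute continuity, almost absolute continuity and convergence define three sets of beliefs with the same interior. Equilibria that keep randomizing along the path are never learned robustly.

The space $\mathcal B$ is a Baire space (Lemma A.1). A set is *residual* if it contains a countable intersection of open dense sets, and *meager* if its complement is residual.

**Proposition 4.6** Assume A).

1. If a strict equilibrium path exists, the anchored profiles are open and dense.
2. If none exists, no profile is anchored and the erratic profiles are residual.

In both cases, the profiles at which some optimal profile converges without being absolutely continuous form a meager set.

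Proof - See Appendix.

A strict equilibrium path exists for all discount factors if the stage game has a strict pure equilibrium. One also exists for sufficiently patient players if some feasible payoff exceeds every minmax: take a cycle whose average payoff does so.

None exists in a two-player constant-sum game with no pure saddle point and a common discount factor. There, all continuation payoffs on an equilibrium path equal the value, so a pure equilibrium path would consist of saddle points.

The perturbations in Proposition 4.4 may delete hypotheses from a prior. For profiles like that of Section 3, adding hypotheses is enough.

**Proposition 4.7** Assume A). Suppose that $\beta$ has exactly one optimal path $\pi=(a^1,a^2,\dots)$, that optimal play converges, and that the margins along $\pi$ are bounded away from zero. Suppose also that
$$\prod_{t\ge0}\beta^i_j(\pi(t))(a_j^{t+1})=0\quad\text{for all }i\ne j.$$
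Then for every nonempty open $W\subset\mathcal B$ and all small $\varepsilon>0$, some profile of $\varepsilon$-contaminations of $\beta$ leads to a member of $W$. In particular, arbitrarily small contaminations reach the basin of every strict equilibrium path.

Proof - See Appendix.

*Remark:* Assumption A) cannot be dropped from Proposition 4.4. In the impatient prisoner's dilemma, let player I give permanent defection probability $0.99$ and let player II give it probability zero. This profile is not anchored. Yet after any small perturbation, player I remains nearly sure of the path at every date.

## 5. Conclusion

Kalai and Lehrer (94) showed that absolute continuity is necessary for merging in the strong topology. Lehrer and Smorodinsky (97) and Sandroni (98) weakened the hypothesis by weakening the notion of convergence. For full-support beliefs, absolute continuity becomes necessary again once convergence must be robust. The perturbation used for Proposition 4.2 keeps forecast errors bounded away from zero in every late period, so this is true even of convergence along a set of dates of density one.

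Ryabko and Hutter (06) gave an example in which contamination destroys accurate prediction, building on an example of Kalai and Lehrer. The proof of Proposition 4.1 uses their device, a hypothesis that is correct except at sparse dates. We add that it works whenever absolute continuity fails. In their setting the truth is exogenous, whereas in Propositions 4.2–4.7 it changes with the beliefs.

Freedman (65) used Baire category to show that typical posteriors behave erratically. Miller and Sanchirico (97) showed that weak merging between exogenous measures is topologically exceptional. Nachbar (97) and Foster and Young (01) found conflicts between prediction and optimization, while Noguchi (15) and Norman (22) give positive results. Proposition 4.6 identifies, among games with responsive players, exactly those in which convergence is generic in the strong topology.

Levy (15) showed that absolute continuity need not bring play close to an exact equilibrium in the strong topology. Under A), Propositions 4.3 and 4.5 exclude this wherever convergence is robust.

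Proposition 4.4 resembles the structure theorem of Weinstein and Yildiz (07), in which small changes of higher-order beliefs select any rationalizable action. Our perturbations concern first-order beliefs and are small in total variation. The promises and minmax threats in the proof are familiar from the folk theorem (Fudenberg and Maskin (86)), but here they need only be believed.

Two limits should be kept in mind. Genericity is topological and refers to whole belief profiles, since our perturbations are coordinated across players. We do not show that independently chosen priors are likely to be anchored. Also, the effect of a small perturbation may appear only after a long time.

## Appendix

For a belief $\sigma$ of player $i$, let $\beta^i[h\leftarrow\sigma]$ have continuation $\sigma$ at $h$ and agree with $\beta^i$ at every history that does not begin with $h$. For each $i$, fix $p^i\in\Sigma$ with $u_i(p^i)=M_i$. Write $p_i=p^i_i$ and $p=(p_1,\dots,p_n)$.

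**Lemma A.1.**

1. The functions $r_i(h;\cdot)$, $r_i(\pi;\cdot)$, $Q_i(\cdot,b)$ and $V_i$ are 1-Lipschitz for $D_i$.
2. $D_i(\beta^i_h,\gamma^i_h)\le2D_i(\beta^i,\gamma^i)/r_i(h;\beta)$.
3. $D_i(\beta^i,\beta^i[h\leftarrow\sigma])\le r_i(h;\beta)$.
4. The set of profiles all of whose optimal paths begin with $h$ is open.
5. $\mathcal B$ is completely metrizable, and hence a Baire space.

Proof - Part 1 holds because $r_i$ is the probability of an event under a fixed strategy of $i$, and payoffs lie in $[0,1]$.

For part 2, let $i$ play his part of $h$ and then any strategy. Apply the inequality $\|\mu(\cdot\mid C)-\nu(\cdot\mid C)\|\le2\|\mu-\nu\|/\mu(C)$ with $C=C(h)$.

In part 3, the two measures agree outside $C(h)$ and give $C(h)$ the same mass, which is at most $r_i(h;\beta)$.

The condition in part 4 says that the finitely many margins along $h$ are positive. They are continuous by parts 1 and 2.

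For part 5, add to $D$ the term
$$\sum_{k\ge1}2^{-k}\min\Big\{1,\ \max_{i,\,|h|=k}\big|r_i(h;\beta)^{-1}-r_i(h;\gamma)^{-1}\big|\Big\}.$$
This does not change the topology. Along a Cauchy sequence $(\beta_k)$ for the new metric, each $r_i(h;\beta_k)$ has a positive limit. So the forecasts converge to those of some $\beta\in\mathcal B$. Since $\|\cdot\|$ is a supremum over finite-horizon events, $D(\beta_k,\beta)\le\liminf_lD(\beta_k,\beta_l)$, which tends to zero. q.e.d.

**Lemma A.2.**

1. If $m_i=M_i$, player $i$ is not responsive. If $m_i<M_i$, every belief has value below $M_i$, and beliefs with a constant forecast have values arbitrarily close to $M_i$.
2. Suppose $h$ is $i$-optimal under $\beta^i$ and $V_i(\sigma)>V_i(\beta^i_h)$. Passing to $\beta^i[h\leftarrow\sigma]$ strictly raises the value, and strictly raises the margin of every action of $i$ along $h$. These actions therefore become uniquely optimal.

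Proof - An action that pays $M_i$ against a completely mixed profile pays $M_i$ against every profile. If $m_i=M_i$, such actions exist, and under every belief they are exactly the optimal ones. If $m_i<M_i$, none exists, so the expected payoff in the first period is below $M_i$. A constant forecast near $p^i_{-i}$ has value near $M_i$.

For part 2, argue backward along $h$. Suppose that the value after a prefix of $h$ has risen. At the preceding prefix, $Q_i$ rises strictly for the action that $i$ takes in $h$, by full support. It is unchanged for his other actions. Since that action was already optimal, both its margin and the value rise. q.e.d.

**Proof of Proposition 4.1** A contamination $\gamma^i$ satisfies $\mu_{f_i,\gamma^i}\ge(1-\varepsilon)^{n-1}\mu_{f_i,\beta^i}$, so it preserves absolute continuity. By Blackwell and Dubins (62), if $\mu\ll\nu$, the conditional distributions of the future under $\mu$ and $\nu$ merge in total variation $\mu$-almost surely. This gives one direction.

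For the other, let $Z^j_t$ be the likelihood ratio of $\beta^i_j$ to $f_j$ for the first $t$ actions of $j$. It is a nonnegative $\mu_f$-supermartingale, with a finite limit $Z^j$. Fatou's lemma gives
$$\mu_{f_i,\beta^i}(A)\ge\int_A\prod_{j\ne i}Z^j\,d\mu_f$$
for finite-horizon events $A$, and hence for all events. So if absolute continuity fails, then $\mu_f(Z^j=0)>0$ for some $j\ne i$.

Choose $t_1<t_2<\cdots$ such that $\mu_f(Z^j=0,\ Z^j_{t_k}>8^{-k})\le2^{-k}$. Let $\rho_j$ agree with $f_j$ except at histories of length $t_k$. There it follows $f_j$ with probability $1/4$, and plays an action least likely under $f_j$ with probability $3/4$. Put $\rho_l=\beta^i_l$ for the other opponents.

After $t_k$ periods, the likelihood ratio of $\rho_j$ to $f_j$ is at least $4^{-k}$. By the Borel–Cantelli lemma, almost surely on $\{Z^j=0\}$ the posterior odds of $\rho_j$ at $t_k$ are eventually at least $2^k\varepsilon/(1-\varepsilon)$. The selected action has true probability $q\le1/2$, which $\rho_j$ overstates by $\frac34(1-q)\ge\frac38$. So the forecast error at $t_k$ eventually exceeds $1/3$. q.e.d.

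**Proof of Proposition 4.2** Suppose that some optimal history $h$ has $r_i(h;\beta)<\varepsilon$. Let $\sigma$ be a belief with a constant forecast. If $m_i<M_i$, choose it so that $V_i(\sigma)>V_i(\beta^i_h)$. Put $\gamma^i=\beta^i[h\leftarrow\sigma]$. Then $D_i(\beta^i,\gamma^i)<\varepsilon$, and $h$ remains optimal by Lemma A.2.

Take a pure optimal profile whose play begins with $h$. After $h$, play is deterministic and the forecast of $i$ is a fixed completely mixed profile. So this optimal profile does not converge, a contradiction.

Hence $r_i(h;\beta)\ge\varepsilon$ for every optimal $h$. If $f$ is optimal and $\mu_f(C(h))>0$, then $h$ is optimal, and
$$\mu_{f_i,\beta^i}(C(h))\ge r_i(h;\beta)\,\mu_f(C(h))\ge\varepsilon\,\mu_f(C(h)).$$
The inequality extends from cylinders to all events. q.e.d.

From here on A) is assumed, so $m_i<M_i$ for every $i$.

**Lemma A.3.**

1. If $h$ is $i$-optimal under $\beta^i$, there are beliefs arbitrarily near $\beta^i$, with value above $m_i$, under which the actions of $i$ along $h$ are uniquely optimal.
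2. For every $\varepsilon>0$ there is $\kappa>0$ such that every belief of every player $i$ is within $\varepsilon$ of a belief with value at least $m_i+\kappa$.

Proof - For part 1, extend $h$ by $k$ periods in which $i$ acts optimally and the others play a profile that he considers least likely. The extension has $r_i\le2^{-k}$. Replace the continuation there by one of higher value, and apply Lemmas A.1(3) and A.2(2).

For part 2, fix $k$ and $\theta\in(0,1)$ with $2^{-k}<\varepsilon/2$ and $k(n-1)\theta<\varepsilon/2$. In the first $k$ periods, mix the forecast of each opponent's action with the uniform distribution, giving the latter weight $\theta$. This moves the belief by less than $\varepsilon/2$.

Fix a pure myopic best reply at every history. Let $h$ be a history of length $k$ in which $i$ uses these replies and the others play least likely profiles. Then
$$(\theta^{n-1}/|\Sigma|)^k\le r_i(h)\le2^{-k}.$$
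Replace the continuation at $h$ by one of value at least $(m_i+M_i)/2$. This moves the belief by less than $\varepsilon/2$. Playing optimally after $h$ and myopically elsewhere yields at least $m_i+\lambda_i^kr_i(h)(M_i-m_i)/2$. The excess over $m_i$ has a positive lower bound that does not depend on the belief. q.e.d.

**Proof of Proposition 4.3** Let $\beta$ be anchored, with finite set $F$ and a neighborhood of radius $\varepsilon$. By Lemma A.1(1), the same $F$ shows that nearby profiles are anchored.

Choose $T$ such that distinct paths of $F$ differ within the first $T$ periods. If $\beta$ has a single optimal path $\pi$, then by Lemma A.1(4) the optimal paths of nearby profiles begin with $\pi(T)$. They lie in $F$, so they equal $\pi$. Hence basins are open.

Now let $\pi=(a^1,a^2,\dots)$ be any optimal path of $\beta$. Take $\kappa$ from Lemma A.3(2) for the distance $\varepsilon/2$. Fix $t\ge T$, a player $i$ and $b\ne a_i^{t+1}$, and let $y_t=\beta^i(\pi(t))$. We claim that
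$$V_i(\beta^i_{\pi(t)})\ge(1-\lambda_i)u_i(b,y_t)+\lambda_i(m_i+\kappa).\tag{1}$$

For each profile $c$ of the opponents' actions, replace the continuation at $(\pi(t),(b,c))$ by a belief within $\varepsilon/2$ of it with value at least $m_i+\kappa$. The cylinders concerned are disjoint, so $\beta^i$ moves by at most $\varepsilon/2$. At $\pi(t)$, action $b$ now yields at least the right side of (1), and the other actions yield what they did before.

If (1) fails, then $b$ becomes optimal at $\pi(t)$ and the value there rises. By Lemma A.2(2), the history $(\pi(t),(b,a^{t+1}_{-i}))$ is optimal for the new profile. It extends to an optimal path outside $F$, a contradiction. This proves (1).

Since $r_i(\pi;\beta)>0$, we have $r_i(\pi;\beta)/r_i(\pi(t);\beta)\to1$. Hence $y_t(a^{t+1}_{-i})\to1$. Using an optimal strategy that follows $\pi$, we also get $V_i(\beta^i_{\pi(t)})-U_i(\pi^{>t})\to0$. So (1) shows that a tail of $\pi$ is a strict equilibrium path, with $\eta=\frac\kappa2\min_i\lambda_i$.

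Finally, let $f$ be optimal. Then $\mu_f(F)=1$, and $\mu_{f_i,\beta^i}(\{\pi\})\ge r_i(\pi;\beta)\mu_f(\{\pi\})$ for $\pi\in F$. This gives absolute continuity. If $\mu_f(\{\pi\})>0$ and $t$ is large, then $f_{\pi(t)}$ plays the equilibrium path $\pi^{>t}$ with probability one. Player $i$ gives that path conditional probability $r_i(\pi;\beta)/r_i(\pi(t);\beta)$, which tends to one. q.e.d.

**Lemma A.4.** For each $v<M_i$ there is $K\ge1$ with the following property. For every $L\ge K$ and every belief $\tau^i$ with $V_i(\tau^i)>m_i$, there is a belief $\sigma$ such that:

1. $V_i(\sigma)>v$;
2. $p_i$ is uniquely optimal at every history of length below $L$ in which $i$ has always played $p_i$;
3. $\sigma_h=\tau^i$ at every history $h$ of length $L$ in which $i$ has always played $p_i$.

Proof - Choose $K$ with $(1-\lambda_i^K)M_i+\lambda_i^Km_i>v$. Let $\sigma$ have forecast $y$ at the histories in part 2, and continuation $\tau^i$ at those in part 3. If $i$ plays another action in the first $L$ periods, let the forecast be $z$ forever after.

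First take $y=p^i_{-i}$ and let $z$ minmax $i$. With $k\ge1$ of the $L$ periods remaining, playing $p_i$ in all of them and then optimizing yields
$$(1-\lambda_i^k)M_i+\lambda_i^kV_i(\tau^i)\ge(1-\lambda_i)M_i+\lambda_iV_i(\tau^i).$$
Any other current action yields at most $(1-\lambda_i)M_i+\lambda_im_i$, which is strictly less. For $k=L$, the left side exceeds $v$. These finitely many strict inequalities persist when $y$ and $z$ are replaced by nearby completely mixed profiles. q.e.d.

**Lemma A.5.** Let $h$ be optimal under $\beta$ and let $\tau$ be a target. For every large $L$ there is a profile $\gamma$, with $\gamma^i=\beta^i[h\leftarrow\sigma^i]$ and $V_i(\sigma^i)>V_i(\beta^i_h)$ for all $i$, that leads to $\tau$ through $h$ followed by $L$ repetitions of $p$.

Proof - Apply Lemma A.4 to each player, with $v=V_i(\beta^i_h)$ and a common $L$. Actions are uniquely optimal along $h$ by Lemma A.2(2), and in the next $L$ periods by Lemma A.4(2). The continuation is then $\tau$. q.e.d.

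**Lemma A.6.** Let $h$ be optimal under $\beta$, let $j$ be a player and let $\theta>0$. There are a belief $\gamma^j=\beta^j[h\leftarrow\sigma]$ and an extension $h'$ of $h$ such that $h'$ is optimal under $(\gamma^j,\beta^{-j})$ and $r_i(h';\beta)<\theta$ for all $i\ne j$.

Proof - Since $j$ is responsive, some action $b\ne p_j$ is optimal in the first period under some belief $\tau^j$. By Lemma A.3(1), we may assume $V_j(\tau^j)>m_j$. Apply Lemma A.4 with $v=V_j(\beta^j_h)$ to obtain beliefs $\sigma_L$ for $L=K,\dots,K+N-1$.

For each $i\ne j$, fix a pure strategy $s_i$ that is optimal at every history under $\beta^i$ and agrees with $h$. Let $h_L$ extend $h$ by $L+1$ periods, in which $j$ plays $p_j$ exactly $L$ times and then $b$, while each $i\ne j$ follows $s_i$. By Lemmas A.2(2) and A.4, $h_L$ is optimal under $(\beta^j[h\leftarrow\sigma_L],\beta^{-j})$.

The cylinders $C(h_L)$ are disjoint. For $i\ne j$ we have $r_i(h_L;\beta)=\mu_{s_i,\beta^i}(C(h_L))$, and this measure does not depend on $L$. Therefore
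$$\sum_L\sum_{i\ne j}r_i(h_L;\beta)\le n-1.$$
If $N>(n-1)/\theta$, some $h_L$ has the required property. q.e.d.

**Proof of Proposition 4.4** Targets are dense by Lemma A.3(1). Fix $\varepsilon>0$ and let
$$F=\{\pi:\ r_i(\pi;\beta)\ge\varepsilon/3\text{ for all }i\}.$$

We first show that $F$ is finite. It is closed in the compact space of paths, so it suffices to show that each $\pi\in F$ is isolated in $F$. Suppose that $\pi'$ first differs from $\pi$ in period $t+1$, and that the action of $j$ differs there. For $i\ne j$,
$$r_i(\pi';\beta)\le r_i(\pi(t);\beta)-r_i(\pi(t+1);\beta).$$
The right side tends to zero. So $\pi'\notin F$ if $t$ is large.

Since $\beta$ is not anchored, some $\beta'$ with $D(\beta,\beta')<\varepsilon/3$ has an optimal path outside $F$. By Lemma A.1(1), that path has a prefix $h$ with $r_j(h;\beta')<2\varepsilon/3$ for some $j$.

Apply Lemma A.6 to $\beta'$, $h$ and $j$, with $\theta=2\varepsilon/3$. Then apply Lemma A.5 at the resulting history $h'$, with $L$ as large as desired. The final profile $\gamma$ leads to $\tau$.

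Relative to $\beta'$, the belief of $j$ has changed only from $h$ on, and each other belief only from $h'$ on. By Lemma A.1(3), $D(\beta',\gamma)<2\varepsilon/3$. Hence $D(\beta,\gamma)<\varepsilon$. q.e.d.

**Lemma A.7.** For every strict equilibrium path $\xi$ there is a nonempty open set $W_\xi$ such that every profile leading to a member of $W_\xi$ lies in the basin of $\xi$.

Proof - Let $\eta$ be as in Definition 4.4, and let $\theta>0$ be small. Define the belief of $i$ as follows. At $\xi(t)$, each opponent follows $\xi$, except that with probability $\theta2^{-t}$ he randomizes uniformly. At all other histories, each opponent plays his part in minmaxing $i$, except that with probability $\theta$ he randomizes uniformly.

Given $\xi(t)$, if $i$ follows $\xi$, then the others do so forever with probability at least $1-2nθ$. So following $\xi$ yields at least $U_i(\xi^{>t})-2n\theta$. A deviation $b$ yields at most $(1-\lambda_i)u_i(b,a^{t+1}_{-i})+\lambda_im_i+n\theta$. For small $\theta$, all margins along $\xi$ are at least $\eta/2$, and $r_i(\xi)\ge1/2$.

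Let $W_\xi$ be the open ball of radius $\eta/16$ about this profile, and note that $\eta\le1$. By Lemma A.1(1–2), each $Q_i$ along $\xi$ moves by less than $\eta/4$ within this ball. So every member of $W_\xi$ has $\xi$ as its only optimal path, and every player gives $\xi$ positive probability.

Suppose that $\gamma$ leads to a member of $W_\xi$ through $h$. By Lemma A.1(2) and (4), so do all nearby profiles. Hence $\gamma$ is anchored with $F=\{(h,\xi)\}$. q.e.d.

**Lemma A.8.** There are open sets $G_1,G_2,\dots$ such that:

1. every profile in $\bigcap_kG_k$ is erratic;
2. the closure of each $G_k$ contains every profile that is not anchored;
3. $\bigcap_kG_k$ contains a target.

Proof - Choose targets $\tau_k$ and histories $e_k$ such that all optimal paths of $\tau_k$ begin with $e_k$, with two further properties.

- Every history that is optimal for some profile equals $e_k$ for infinitely many $k$.
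- For every $i$ and $\theta>0$, infinitely many $e_k$ have length one and satisfy $r_i(e_k;\tau_k)<\theta$.

The first property can be arranged by Lemma A.3(1). For the second, fix the beliefs of the players other than $i$, and an optimal first action for one of them. Give $i$ a belief under which that action has probability below $\theta$, and apply Lemma A.3(1) again.

Let $G_k$ consist of the profiles $\gamma$ for which there is a history $h$ of length at least $k$ such that all optimal paths begin with $(h,e_k)$, and
$$r_i(e_k;\gamma_h)<2r_i(e_k;\tau_k)\quad\text{for all }i.$$
This set is open by Lemma A.1. Part 1 follows from the choice of $(\tau_k,e_k)$, and part 2 from Proposition 4.4.

For part 3, start with any profile $\gamma_0$ and the empty history $h_0$. Given $h_{k-1}$ optimal under $\gamma_{k-1}$, apply Lemma A.5 at $h_{k-1}$ with target $\tau_k$ and $L\ge k$. Call the result $\gamma_k$. Let $h_k$ be $h_{k-1}$ followed by $L$ repetitions of $p$ and then $e_k$. All margins along $h_k$ are positive under $\gamma_k$.

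Later steps change beliefs only from $h_k$ on. So the forecast at each history is eventually constant, and these forecasts define a profile $\gamma\in\mathcal B$. By discounting, values and margins under $\gamma_k$ converge to those under $\gamma$.

By Lemma A.2(2), later steps only raise the initial values and the margins along $h_k$. They leave the forecasts at proper prefixes of $h_k$ unchanged. Hence $\gamma$ is a target and belongs to every $G_k$. q.e.d.

**Proof of Proposition 4.5** By Proposition 4.3, condition 3 implies conditions 1 and 2.

Suppose that $\beta$ is not anchored. Lemma A.8 gives an erratic target, and a profile that leads to an erratic profile is itself erratic. So, by Proposition 4.4, $\beta$ is a limit of erratic profiles. Conditions 1 and 2 therefore fail.

For each strict equilibrium path $\xi$, the open set $W_\xi$ contains a target. By Proposition 4.4 and Lemma A.7, $\beta$ lies in the closure of the basin of $\xi$. It does not lie in the basin, since it is not anchored. q.e.d.

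**Proof of Proposition 4.6** Suppose that a strict equilibrium path exists. By Proposition 4.5, every profile is anchored or is a limit of anchored profiles. The anchored set is open by Proposition 4.3.

If none exists, Proposition 4.3 shows that no profile is anchored. Each set $G_k$ of Lemma A.8 is then open and dense, so the erratic profiles are residual.

A profile at which some optimal profile converges without being absolutely continuous is neither anchored nor erratic. This proves the last statement. q.e.d.

**Proof of Proposition 4.7** Let $\Delta>0$ be a lower bound for the margins along $\pi$, and choose a target in $W$. Lemma A.4 gives a profile $\sigma$ that leads to this target and satisfies $V_i(\sigma^i)>M_i-\Delta/4$ for all $i$. By Lemma A.1, every profile in some neighborhood $W'$ of $\sigma$ leads to a member of $W$ and satisfies the same inequalities.

For a date $T$, define $\rho^i_j$ as follows. It plays $a_j^{t+1}$ at $\pi(t)$ for $t<T$, has continuation $\sigma^i_j$ at $\pi(T)$, and agrees with $\beta^i_j$ elsewhere. Let $\gamma$ be the resulting profile of $\varepsilon$-contaminations. For $t\le T$, the posterior weight of $\rho^i_j$ at $\pi(t)$ is
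$$w_{ij}(t)=\frac{\varepsilon}{\varepsilon+(1-\varepsilon)\prod_{s<t}\beta^i_j(\pi(s))(a_j^{s+1})}.$$

At $\pi(t)$ with $t<T$, the forecast of $i$ moves in total variation by at most
$$\sum_{j\ne i}w_{ij}(t)\,\big[1-\beta^i_j(\pi(t))(a_j^{t+1})\big].$$
The brackets tend to zero as $t\to\infty$, because play converges. For each fixed $t$, the weights tend to zero with $\varepsilon$. Hence the supremum $\zeta(\varepsilon)$ of this expression over all $i$ and $t$ tends to zero with $\varepsilon$, and it does not depend on $T$. Fix $\varepsilon$ so small that $\zeta(\varepsilon)<(1-\lambda_i)\Delta/4$ for all $i$.

By hypothesis, $w_{ij}(T)\to1$ as $T\to\infty$. Also $D_i(\gamma^i_{\pi(T)},\sigma^i)\le\sum_{j\ne i}(1-w_{ij}(T))$. So we may fix $T$ with $\gamma_{\pi(T)}\in W'$.

It remains to check the first $T$ actions. First change only the forecasts at $\pi(t)$ for $t<T$. By the Bellman equation, each $Q_i$ moves by at most $\zeta(\varepsilon)/(1-\lambda_i)<\Delta/4$. So the margins along $\pi(T)$ stay above $\Delta/2$.

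Now change the continuation at $\pi(T)$, which produces $\gamma$. The new value there exceeds $M_i-\Delta/4$. So the payoff of each prescribed earlier action falls by at most $\Delta/4$, while the payoffs of deviations are unchanged.

Thus every optimal path of $\gamma$ begins with $\pi(T)$, and $\gamma$ leads to a member of $W$. For the last statement, take $W=W_\xi$. q.e.d.
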